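# The Cost of Properness for Belief in Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Sink showed that a relational model for knowledge and belief with $m$ worlds can be turned into an equivalent simplicial belief model with $m^2$ facets. We determine how much of this copying is necessary. For finite models with $n\ge 2$ agents, and with atoms evaluated at facets, we characterize exactly how many copies of each world and of each agent's perspective an equivalent simplicial model can contain. It follows that $m\lceil m^{1/(n-1)}\rceil$ facets always suffice; for every $m$ and $n$, this many are needed in the worst case. Minimizing the number of facets is easy for two agents when both knowledge and belief must be preserved. It is NP-hard for three or more agents, and already for two when only belief must be preserved. For fixed $n$ we give polynomial-time approximations with ratio $2-2/n$ for knowledge and belief, and $2-2/(n+1)$ for belief alone. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, both ratios are optimal.

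## 1 Introduction

In simplicial semantics a possible world is assembled from the perspectives of the agents, one for each [7, 10]. Two worlds that no agent can tell apart must therefore coincide. Relational models with this property are called *proper*. Bjorndahl and Sink [4] observed that natural models of belief often lack it, and showed that it can be restored by copying: take $m$ copies of an $m$-world model and let one agent's relation run obliquely across them. They also remarked on the redundancy this creates. We ask how much of that redundancy is forced. *What is the smallest simplicial belief model equivalent to a given relational one?*

Their running example is a good place to begin. There are three worlds $w_0,w_1,w_2$, which we take to be distinguished by atoms, and three agents $a,b,c$, whose knowledge rules out none of them. Everywhere, $a$ believes that the true world is $w_1$ or $w_2$, $b$ believes that it is $w_1$, and $c$ believes that it is $w_2$. The translation in [4] has nine nodes and nine triangles. But six of the eight faces of an octahedron will do:

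| world | triangles that stand for it | agents whose beliefs allow them |
|---|---|---|
| $w_0$ | $a_1b_0c_0,\quad a_0b_1c_1$ | none |
| $w_1$ | $a_0b_1c_0,\quad a_1b_0c_1$ | $a,b$ |
| $w_2$ | $a_0b_0c_1,\quad a_1b_1c_0$ | $a,c$ |

Each node meets one triangle from each row, so each agent sees exactly the possibilities she should. If we only care about belief, one of the triangles for $w_0$ can be dropped as well.

Two demands compete in such a construction. Copying perspectives makes room for more facets. But each new copy must also be supplied with facets for all the worlds it considers possible. Comparing the room with the demand gives one inequality for each set of mutually indistinguishable worlds. Our central result, Theorem 3.2, is that once logically equivalent worlds have been merged, these inequalities are the only obstruction.

This gives the exact worst case for $m$ worlds and $n\ge2$ agents, namely $m\lceil m^{1/(n-1)}\rceil$ facets. So the quadratic bound of [3, 4] is optimal for two agents, and its exponent drops to $n/(n-1)$ in general. It also lets us classify the problem of minimizing a given finite model. For relational models, minimization is bisimulation contraction and takes polynomial time. For simplicial models, with $n$ fixed, we obtain the following.

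| to be preserved | agents | fewest facets | approximation ratio | fewest nodes |
|---|---|---|---|---|
| knowledge and belief | $2$ | closed formula | $1$ | closed formula |
| knowledge and belief | $n\ge3$ | NP-hard | $2-2/n$ | NP-hard |
| belief alone | $2$ | NP-hard | $4/3$ | polynomial time |
| belief alone | $n\ge3$ | NP-hard | $2-2/(n+1)$ | NP-hard |

The ratios refer to facets, and they are optimal if the Unique Games Conjecture holds and $\mathrm P\neq\mathrm{NP}$. In this sense, dropping knowledge from the language has the same effect as adding one agent.

Several ways of making a model proper are known [3, 4, 9], but we know of no earlier study of the smallest possible outcome. We return to this literature, and to the sources of our techniques, in Section 7.

We proceed as follows. Section 2 fixes the semantics and the notion of equivalence. Section 3 proves the characterization, and Section 4 derives the worst case. Section 5 gives the algorithms and Section 6 the matching hardness results. Section 7 discusses related and future work.

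## 2 Representations

We use the models of [4]. Write $[j]=\{1,\dots,j\}$, and let $Ag=[n]$ with $n\ge2$. The language $\mathcal L_{KB}$ is built from atoms by Boolean connectives and modalities $K_a,B_a$ for $a\in Ag$. Its fragment without the $K_a$ is $\mathcal L_B$. Throughout, $\mathcal L$ is one of these two languages, and $\hat K_a,\hat B_a$ are the dual modalities.

A **simplicial belief model** $\mathcal M$ consists of a set of nodes colored by agents, a nonempty simplicial complex $S$ on them, subcomplexes $S_a$ for $a\in Ag$, and a valuation assigning a set of facets of $S$ to each atom. Every facet $X$ of $S$ or of any of the subcomplexes has exactly one node $\pi_a(X)$ of each color $a$. Every $a$-colored node lies in a facet of $S_a$. The formula $K_a\varphi$ holds at $X$ if $\varphi$ holds at all facets of $S$ containing $\pi_a(X)$. The clause for $B_a\varphi$ is the same with $S_a$ in place of $S$.

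A **relational model** is a tuple $\mathcal N=(W,(R_a),(Q_a),v)$ in which each $R_a$ is an equivalence relation, and $Q_a\subseteq R_a$ is serial and satisfies $Q_a(w)=Q_a(w')$ whenever $wR_aw'$. These relations interpret $K_a$ and $B_a$. *All our relational models are finite.* Knowledge alone is covered by taking $Q_a=R_a$. The definition gives
$$wR_aw'\iff Q_a(w)=Q_a(w'),\qquad Q_a(w)=\{u\in R_a(w): uQ_au\}.\tag{1}$$
For the first statement, note that a common element of $Q_a(w)$ and $Q_a(w')$ is $R_a$-related to both worlds. The second holds because $Q_a(u)=Q_a(w)$ for $u\in R_a(w)$.

The **perspective** of $a$ at $w$ is $p_a(w)=(R_a(w),a)$. Let $\Pi$ be the set of all perspectives, and put $f(w)=\{p_a(w):a\in Ag\}$. A **cell** is a set of the form $\bigcap_aR_a(w)$. The cells are the fibers of $f$, so we may write $f(C)$ for a cell $C$. The model is **proper** if all its cells are singletons.

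We call $\mathcal M$ an **$\mathcal L$-representation** of $\mathcal N$ if the two models validate the same $\mathcal L$-formulas. Nothing is assumed about how $\mathcal M$ was constructed.

Call $\mathcal N$ **$\mathcal L$-reduced** if any two of its worlds are distinguished by an $\mathcal L$-formula. Bisimulation contraction turns any model, in polynomial time, into a reduced one with the same $\mathcal L$-validities and no more worlds [5, 15]. For $\mathcal L_{KB}$, our frame conditions pass to the contraction. For $\mathcal L_B$, we contract using only the $Q_a$, which remain serial, transitive and Euclidean, and then define the $R_a$ by (1). So it is enough to study reduced models.

**Proposition 2.1.** *Let $\mathcal M$ be an $\mathcal L$-representation of an $\mathcal L$-reduced model $\mathcal N$.*

1. *Each facet $X$ satisfies the same $\mathcal L$-formulas as a unique world $\rho(X)$, and $\rho$ is surjective.*
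2. *The facets of $S_a$ containing $\pi_a(X)$ are mapped by $\rho$ onto $Q_a(\rho(X))$. If $\mathcal L=\mathcal L_{KB}$, the facets of $S$ containing $\pi_a(X)$ are mapped onto $R_a(\rho(X))$.*
3. *If $\pi_a(X)=\pi_a(Y)$, then $p_a(\rho(X))=p_a(\rho(Y))$.*

*Proof.* Since $\mathcal N$ is finite and reduced, each world $w$ has an $\mathcal L$-formula $\chi_w$ true only at $w$. Then $\mathcal N$ validates the statement that exactly one $\chi_w$ holds. It also validates $\chi_w\to\varphi$ for each $\varphi$ true at $w$, and it does not validate $\neg\chi_w$. The same is therefore true of $\mathcal M$, which gives part 1.

For part 2, we have $u\in Q_a(\rho(X))$ iff $\rho(X)\models\hat B_a\chi_u$, iff $X\models\hat B_a\chi_u$, iff some facet of $S_a$ containing $\pi_a(X)$ is mapped to $u$. The argument for $R_a$ uses $\hat K_a\chi_u$.

Finally, if $\pi_a(X)=\pi_a(Y)$ then $Q_a(\rho(X))=Q_a(\rho(Y))$ by part 2, and (1) gives part 3. ∎

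We may thus say that the facet $X$ is a **copy** of the world $\rho(X)$, and that the node $\pi_a(X)$ is a **copy** of the perspective $p_a(\rho(X))$.

## 3 Counting Copies

By Proposition 2.1, every copy of a perspective must lie in copies of certain worlds. Which worlds these are depends on the language. Let the set of perspectives that **demand** $w$ be
$$D(w)=\begin{cases}f(w)&\text{if }\mathcal L=\mathcal L_{KB},\\ \{p_a(w):wQ_aw\}&\text{if }\mathcal L=\mathcal L_B.\end{cases}$$
By seriality and (1), every perspective demands some world. For $x:\Pi\to[1,\infty)$, put
$$\hat x(w)=\max\big(\{1\}\cup\{x(p):p\in D(w)\}\big).$$
Call $x$ **admissible** if it is integer-valued and every cell $C$ satisfies
$$\sum_{w\in C}\hat x(w)\ \le\ \prod_{p\in f(C)}x(p).\tag{2}$$
If each $p$ has $x(p)$ copies, the left side counts the facets that $C$ needs and the right side counts those available. To see that the available facets can be shared out correctly, we use König's edge-coloring theorem: the edges of a bipartite multigraph of maximum degree at most $d$ can be colored with $d$ colors so that edges with a common endpoint get different colors.

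**Lemma 3.1.** *Let $x_1,\dots,x_n,y_1,\dots,y_s$ be positive integers with $\sum_jy_j\le\prod_ax_a$. There are pairwise disjoint sets $E_1,\dots,E_s\subseteq[x_1]\times\dots\times[x_n]$ with $|E_j|=y_j$ such that the $a$-th projection maps $E_j$ onto $[x_a]$ whenever $y_j\ge x_a$.*

*Proof.* Take disjoint sets $T_j$ of $y_j$ tokens each, with union $T$. We construct maps $c_a:T\to[x_a]$ one at a time, ensuring that each fiber of $(c_1,\dots,c_a)$ has at most $x_{a+1}\cdots x_n$ elements. For $a=0$ this is the hypothesis.

Given $c_1,\dots,c_{a-1}$, cut each fiber of $(c_1,\dots,c_{a-1})$ into blocks of size $x_a$ and at most one smaller block. Call these the left blocks. Each fiber yields at most $x_{a+1}\cdots x_n$ of them. Cut each $T_j$ into right blocks in the same way.

Regard each token as an edge joining its left block to its right block. This bipartite multigraph has maximum degree at most $x_a$, so let $c_a$ be an edge coloring given by König's theorem. A color occurs at most once in each left block, which gives the required bound on fibers. If $y_j\ge x_a$, then $T_j$ contains a right block of size $x_a$, in which every color occurs.

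At the end $(c_1,\dots,c_n)$ is injective. Let $E_j$ be the image of $T_j$. ∎

**Theorem 3.2.** *Let $\mathcal N$ be $\mathcal L$-reduced, and let $x$ and $y$ assign positive integers to perspectives and to worlds, respectively. Then $\mathcal N$ has an $\mathcal L$-representation with exactly $x(p)$ copies of each $p$ and $y(w)$ copies of each $w$ if and only if*
$$y(w)\ge\hat x(w)\ \text{ for every world }w,\qquad \sum_{w\in C}y(w)\le\prod_{p\in f(C)}x(p)\ \text{ for every cell }C.$$

*Proof.* Suppose such a representation exists. A copy of a world in $C$ consists of one copy of each $p\in f(C)$, and a facet is determined by its nodes. This gives the second inequality. For the first, let $p=p_a(w)\in D(w)$, and let $\pi_a(X)$ be any copy of $p$. Then $w\in R_a(\rho(X))$, and if $\mathcal L=\mathcal L_B$ then $w\in Q_a(\rho(X))$ by (1). In either case Proposition 2.1 gives a copy of $w$ containing $\pi_a(X)$. No facet contains two copies of $p$, so $y(w)\ge x(p)$.

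Conversely, suppose the inequalities hold. Apply Lemma 3.1 in each cell to get sets $E_w\subseteq\prod_a[x(p_a(w))]$ of size $y(w)$. Take as nodes the pairs $(p,i)$ with $i\in[x(p)]$, colored by the agent of $p$. For $\mathbf i\in E_w$, let
$$X_{w,\mathbf i}=\{(p_a(w),i_a):a\in Ag\}.$$
These sets are all distinct: different cells have different sets of perspectives, and within a cell the $E_w$ are disjoint. Let them be the facets of $S$, and let those with $wQ_aw$ be the facets of $S_a$. Give $X_{w,\mathbf i}$ the atoms true at $w$.

Consider a node $(p,i)$ with $p=p_a(u)$. If $X_{w,\mathbf i}$ contains it, then $w\in R_a(u)$. If moreover $X_{w,\mathbf i}\in S_a$, then $w\in Q_a(u)$ by (1). In the other direction, let $w\in Q_a(u)$. Then $wQ_aw$ and $p\in D(w)$, so $y(w)\ge x(p)$. Hence some $X_{w,\mathbf i}$ contains $(p,i)$, and this facet is in $S_a$. In particular $(p,i)$ lies in a facet of $S_a$, so we have a simplicial belief model. When $\mathcal L=\mathcal L_{KB}$, the same argument gives a facet $X_{w,\mathbf i}$ containing $(p,i)$ for every $w\in R_a(u)$.

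These are the forth and back conditions for the map $X_{w,\mathbf i}\mapsto w$, for each modality of $\mathcal L$. So $X_{w,\mathbf i}$ and $w$ satisfy the same $\mathcal L$-formulas. The model is therefore a representation, and it has the prescribed numbers of copies. ∎

The construction takes time polynomial in the sizes of $\mathcal N$ and of the output. Now define
$$\operatorname{fac}(x)=\sum_{w\in W}\hat x(w),\qquad \operatorname{nod}(x)=\sum_{p\in\Pi}x(p).$$
The constant function $|W|$ is admissible, so finite representations exist. Taking $y=\hat x$ in the theorem gives:

**Corollary 3.3.** *If $\mathcal N$ is $\mathcal L$-reduced, the least number of facets in an $\mathcal L$-representation is the minimum of $\operatorname{fac}(x)$ over admissible $x$. The least number of nodes is the minimum of $\operatorname{nod}(x)$.*

In the example from the introduction there is one cell, and each agent has one perspective. For $\mathcal L_B$, inequality (2) reads
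$$1+\max(x_a,x_b)+\max(x_a,x_c)\le x_ax_bx_c.$$
If $x_a\ge2$, both sides are at least $5$, which forces $x_a+x_b+x_c\ge6$. If $x_a=1$, then $(x_b-1)(x_c-1)\ge2$, and there are at least six nodes and six facets. So five facets and six nodes are optimal for $\mathcal L_B$. For $\mathcal L_{KB}$ we again need six nodes, and hence $3\max(x_a,x_b,x_c)\ge6$ facets. Both of the models described in the introduction are as small as possible.

## 4 The Cost of Properness

We can now settle the worst case. The lower bound needs much less than a representation: it applies to every simplicial model that satisfies one particular formula at one facet.

**Theorem 4.1.** *Let $m\ge1$, $n\ge2$ and $d=\lceil m^{1/(n-1)}\rceil$.*

1. *Every relational model with $m$ worlds has an $\mathcal L_{KB}$-representation, and hence an $\mathcal L_B$-representation, with at most $md$ facets.*
2. *There is an $\mathcal L_B$-formula of modal depth two that is satisfiable in a relational model with $m$ worlds, but in no simplicial belief model with fewer than $md$ facets.*

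*In particular, the bound $md$ is attained for both languages.*

*Proof.* For part 1 we may assume that the model is reduced and has at most $m$ worlds. The constant function $d$ is admissible, because $|C|\,d\le md\le d^n$.

For part 2, let $\chi_1,\dots,\chi_m$ be satisfiable, pairwise incompatible propositional formulas, and put
$$\delta=\bigwedge_{a\in Ag}\ \bigwedge_{i\in[m]}\hat B_a\chi_i.$$
Then $\delta\wedge B_1\delta$ holds in a model with one world for each $\chi_i$ and all relations universal.

Suppose it holds at a facet $X$. Then $\pi_1(X)$ lies in $m$ distinct facets of $S_1$, all of which satisfy $\delta$. Each is determined by its other $n-1$ nodes. Since $(d-1)^{n-1}<m$, some agent $b\ne1$ has at least $d$ different nodes among these facets. By $\delta$, each of those nodes lies in at least $m$ facets, and no facet contains two of them. ∎

The upper bound also has an explicit form, which works for arbitrary relations $R_a$ on a set $W$ of size $m$. We apply the skewing idea of [3, 4] to all agents but one. Choose an injection $\sigma:W\to\{0\}\times\mathbb Z_d^{\,n-1}$, and on $W\times\mathbb Z_d$ define
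$$(w,i)\,\tilde R_a\,(w',i')\iff wR_aw'\ \text{ and }\ i+\sigma_a(w)=i'+\sigma_a(w').$$
If two points are related for every agent, then $i=i'$ and $\sigma(w)=\sigma(w')$, so they are equal. Each $\tilde R_a$ is a disjoint union of $d$ copies of $R_a$, each of which projects isomorphically onto $R_a$. Thus the finite case of [4, Theorem 4.5] holds with $md$ worlds in place of $m^2$.

Individual models can be much cheaper than the worst case. For two agents and the full language there is a closed formula.

**Proposition 4.2.** *Let $n=2$ and let $\mathcal N$ be $\mathcal L_{KB}$-reduced. Put $x^*(p)=\max\{|C|:p\in f(C)\}$. Then the least numbers of facets and nodes in an $\mathcal L_{KB}$-representation are $\operatorname{fac}(x^*)$ and $\operatorname{nod}(x^*)$, and one representation attains both.*

*Proof.* For $f(C)=\{p,p'\}$, inequality (2) says $|C|\max(x(p),x(p'))\le x(p)x(p')$, that is, $|C|\le\min(x(p),x(p'))$. So $x^*$ is the pointwise least admissible function. ∎

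Even here a smallest representation need not be unique. Take two agents and $m$ distinguishable worlds with all relations universal. A smallest representation labels the edges of $K_{m,m}$ by worlds so that each node meets each world once. It is therefore a Latin square, and already for $m=4$ there are non-isomorphic choices.

## 5 Finding Small Representations

Fix $n$ and $\mathcal L$. The parameter governing the rest of the paper is
$$k=\begin{cases}n-1&\text{if }\mathcal L=\mathcal L_{KB},\\ n&\text{if }\mathcal L=\mathcal L_B.\end{cases}$$
A **constraint** on a $k$-element set $I\subseteq\Pi$ is an inequality
$$\sum_{i=1}^{\mu}\max\big(\{1\}\cup\{x(p):p\in D_i\}\big)\le\prod_{p\in I}x(p),\qquad\mu\ge2,\quad D_i\subseteq I.\tag{3}$$
A **solution** is a function from $I$ to the positive integers that satisfies it.

Admissibility is a conjunction of constraints. Singleton cells impose no condition. For $\mathcal L_B$, inequality (2) for any other cell already has the form (3). For $\mathcal L_{KB}$, it says that any $n-1$ of the values on $f(C)$ have product at least $|C|$. This amounts to $n$ constraints in which every $D_i$ is empty.

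Dividing (3) by its right side gives the equivalent form
$$h(x):=\sum_{i=1}^\mu\ \max_{J\in\mathcal J_i}\ \prod_{p\in J}x(p)^{-1}\le1,\qquad \mathcal J_i=\{I\}\cup\{I\setminus\{p\}:p\in D_i\}.$$
The function $h$ is nonincreasing, so solutions are closed upward. It is also convex in the variables $\ln x(p)$.

Our algorithms round averages of solutions. Let $\xi$ be a random solution taking finitely many values, and write
$$z(p)=\mathbb E\,\xi(p),\qquad\gamma(p)=\exp\mathbb E\ln\xi(p)$$
for its arithmetic and geometric means. Jensen's inequality gives $\gamma\le z$ and $h(\gamma)\le\mathbb E\,h(\xi)\le1$. Therefore:

**Lemma 5.1.** *If $z$ is the mean of a random solution of a constraint, then $\lceil z\rceil$ is a solution.*

Rounding up alone can lose a factor of almost $2$, when values are just above $1$. For $k\ge3$ we pair it with a second rounding, which sends such values down to $1$ and compensates on the larger ones. Define thresholds
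$$t_1=1,\qquad t_2=1+\frac1k,\qquad t_3=1+\frac2k,\qquad t_4=\begin{cases}7/3&k=3,\\17/8&k=4,\\1+3/k&k\ge5,\end{cases}$$
and $t_j=1+2(j-1)/(k+1)$ for $j\ge5$. These are strictly increasing. For real $z\ge1$, let $g(z)$ be the $j$ with $t_j\le z<t_{j+1}$. Put $r=2^{1/k}$.

**Lemma 5.2.** *Let $k\ge3$.*

1. *For every real $z\ge1$ we have $(k-1)\lceil z\rceil+2g(z)\le2kz$.*
2. *If a random positive integer has arithmetic mean $z$ and geometric mean $\gamma$, and $g(z)=j\ge2$, then $\gamma\le\frac12\min\{jr^2,(j+1)r\}$.*

*Proof.* For part 1, let $j=g(z)$ and $b=kz-\frac{k-1}2\lceil z\rceil$. We must show $b\ge j$. From $\lceil z\rceil\le z+1$ we get $b\ge1+\frac{k+1}2(z-1)$, which settles $j\ge5$.

Let $j\le4$, so that $z\ge t_j\ge1+(j-1)/k$. If $z\le2$, then $b\ge1+k(z-1)\ge j$. If $z>2$, then $b\ge(k+3)/2$, which suffices unless $j=4$ and $k\in\{3,4\}$. In those two cases $z<t_5\le3$, so $b\ge kt_4-\frac32(k-1)=4$.

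For part 2, every positive integer $i$ satisfies $i\le2^{i-1}$ and $i\le2(3/2)^{i-2}$. Taking logarithms and expectations gives
$$\gamma\le\min\{z,\ 2^{z-1},\ 2(3/2)^{z-2}\}.\tag{4}$$
Since $r<4/3$, for $j\le3$ it is enough to prove $\gamma\le jr^2/2$. For $j=2$, (4) gives $\gamma<2^{2/k}=r^2$. For $j=3$ we use $z<t_4$ and (4):

- if $k=3$, then $\gamma<7/3<2.38<\frac32r^2$;
- if $k=4$, then $\gamma<2(3/2)^{1/8}<2.11<\frac32r^2$;
- if $k\ge5$, then $\gamma<r^3<\frac32r^2$.

For $j\ge4$ we have $\gamma<1+2j/(k+1)$. This bound has slope at most $1/2$ in $j$, while both required bounds have slope greater than $1/2$. So it suffices to check $j=4$, that is,
$$1+8/(k+1)\le\min\{2r^2,\,5r/2\}.$$
For $k\ge7$ the left side is at most $2$ and the right side exceeds $2$. For $k=3,4,5,6$ the left side is $3,\ 13/5,\ 7/3,\ 15/7$, and the right side exceeds $3.1,\ 2.8,\ 2.6,\ 2.5$, respectively. ∎

**Lemma 5.3.** *Let $k\ge3$. If $z$ is the mean of a random solution $\xi$ of a constraint, then $x=g\circ z$ is a solution.*

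*Proof.* Call $p\in I$ *small* if $z(p)<1+1/k$, and *large* otherwise. A small $p$ has $x(p)=1$, and $\gamma(p)<r$ by (4). Also $\Pr[\xi(p)\ne1]\le z(p)-1<1/k$. By the union bound, some solution $\xi_0$ equals $1$ at every small $p$. Since $\mu\ge2$, the constant $1$ is not a solution, so at least one element of $I$ is large.

Suppose exactly one element $p'$ is large. At $\xi_0$ the right side of (3) is $\xi_0(p')$. The left side has at least two positive terms, so $p'$ belongs to no $D_i$. At $x$, the constraint therefore reads $\mu\le x(p')$. Every solution has product at least $\mu$, so $\prod_{p\in I}\gamma(p)\ge\mu$. Using $r^k=2$ and Lemma 5.2,
$$\frac{\mu r}2=\mu r^{-(k-1)}<\gamma(p')\le\frac{(x(p')+1)\,r}2.$$
Thus $\mu<x(p')+1$, as required.

Now suppose at least two elements are large. Each set $J$ in the definition of $h$ omits at most one element of $I$. So it contains at least one large element and at most $k-2$ small ones. By Lemma 5.2, each large $p$ has $x(p)/\gamma(p)\ge2/r^2\ge1$. Hence
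$$\prod_{p\in J}\frac{x(p)}{\gamma(p)}\ge\frac2{r^2}\cdot r^{-(k-2)}=1.$$
It follows that $h(x)\le h(\gamma)\le1$. ∎

**Theorem 5.4.** *For fixed $n$ and $\mathcal L$, there is a polynomial-time algorithm that, given a relational model, builds an $\mathcal L$-representation with at most $2k/(k+1)$ times the least possible number of facets. The same holds for nodes. If $n=2$, the number of nodes can be minimized exactly in polynomial time.*

*Proof.* Reduce the model, and let it have $m$ worlds. Let $\operatorname{cost}$ be $\operatorname{fac}$ or $\operatorname{nod}$, with minimum $\mathrm{opt}$ over admissible functions. By Theorem 3.2 it suffices to find an admissible function of cost at most $\frac{2k}{k+1}\mathrm{opt}$. The constant $m$ is admissible and $x(p)\le\operatorname{cost}(x)$ for every $p$, so optimal functions take values in $[H]$, where $H=nm^2$.

*The case $k=1$* is Proposition 4.2.

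*The case $k=2$.* We use the doubling method of Hochbaum, Megiddo, Naor and Tamir [11]. Consider pairs $x^+,x^-:\Pi\to[H]$ such that, for every constraint on a set $\{p,p'\}$, both $(x^+(p),x^-(p'))$ and $(x^-(p),x^+(p'))$ are solutions. We claim that $\operatorname{cost}(x^+)+\operatorname{cost}(x^-)$ can be minimized over such pairs in polynomial time.

For facets, add unknowns $y^\pm(w)\in[H]$ with $y^\pm(w)\ge x^\pm(p)$ for $p\in D(w)$, and minimize their sum. Encode each unknown $u^+$ by the truth values of $u^+>i$, and each unknown $u^-$ by those of $u^-\le i$, for $0\le i\le H$. The objective is affine in these truth values. The values for $i=0$ and $i=H$ are fixed. Consistency of the encoding and the inequalities $y^\pm(w)\ge x^\pm(p)$ are implications between pairs of truth values. So are the remaining conditions: by upward closure, $(x^+(p),x^-(p'))$ is a solution iff
$$x^-(p')\le j\ \Rightarrow\ x^+(p)>i$$
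for every non-solution $(i,j)\in[H]^2$, and symmetrically for the other pair. A system of such implications is totally unimodular, so linear programming finds an integral optimum. This proves the claim.

Take an optimal pair and put $z=(x^++x^-)/2$. An optimal admissible function paired with itself is a candidate, and $\operatorname{cost}$ is convex, so $\operatorname{cost}(z)\le\mathrm{opt}$. On each constraint $z$ is the mean of two solutions, so $\lceil z\rceil$ is admissible by Lemma 5.1. Every multiple $t\ge1$ of $1/2$ satisfies $\lceil t\rceil\le\frac43t$. Hence $\operatorname{cost}(\lceil z\rceil)\le\frac43\mathrm{opt}$.

If moreover $n=2$, each constraint involves one perspective of each agent. Using $x^+$ for one agent and $x^-$ for the other then gives an admissible function, in two ways. When the cost is $\operatorname{nod}$, their costs add up to $\operatorname{nod}(x^+)+\operatorname{nod}(x^-)\le2\,\mathrm{opt}$, so both are optimal.

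*The case $k\ge3$.* Minimize $\operatorname{cost}(z)$ over real $z:\Pi\to[1,H]$ whose restriction to each constraint is a convex combination of solutions with values in $[H]$. This is a linear program with at most $H^k$ weights for each constraint and an extra variable for each maximum $\hat z(w)$. It has polynomial size, and its value is at most $\mathrm{opt}$.

Let $z$ be optimal. By Lemmas 5.1 and 5.3, both $\lceil z\rceil$ and $g\circ z$ are admissible. Both roundings are nondecreasing and fix $1$, so they commute with the maxima defining $\operatorname{fac}$. Applying Lemma 5.2 term by term,
$$(k-1)\operatorname{cost}(\lceil z\rceil)+2\operatorname{cost}(g\circ z)\le2k\operatorname{cost}(z)\le2k\,\mathrm{opt}.$$
The cheaper of the two has cost at most $\frac{2k}{k+1}\mathrm{opt}$. ∎

## 6 Hardness

When $k\ge2$, a cell with two worlds forces some perspective to be doubled without determining which. We use this choice to encode vertex cover.

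Let $(U,E)$ be a $k$-uniform hypergraph, with the vertices of each edge $e$ listed as $e_1,\dots,e_k$. A **cover** is a subset of $U$ that meets every edge, and $\tau$ denotes the least size of a cover. Given $M\ge1$ and $T\subseteq[M]^k$, we define a relational model with

- *vertex worlds* $(u,\mathbf i)\in U\times[M]^k$, and
- *edge worlds* $(e,\mathbf i,s)\in E\times T\times\{0,1\}$.

An agent $a\le k$ observes $(u,i_a)$ at $(u,\mathbf i)$, and observes $(e_a,i_a)$ at $(e,\mathbf i,s)$. Worlds are $R_a$-related when $a$ makes the same observation at both. Write $\langle a,u,i\rangle$ for the perspective in which $a$ observes $(u,i)$.

If $\mathcal L=\mathcal L_B$, there are no other agents, and $Q_a(w)$ consists of the vertex worlds in $R_a(w)$. If $\mathcal L=\mathcal L_{KB}$, the remaining agent $k+1$ observes everything except $s$, and $Q_a=R_a$ for all $a$. Each world gets an atom of its own, so the model is reduced.

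Each vertex world is a singleton cell and is demanded by all its perspectives. The other cells are the pairs $\{(e,\mathbf i,0),(e,\mathbf i,1)\}$. Put $c=2$ for $\mathcal L_B$ and $c=4$ for $\mathcal L_{KB}$. From (2) we read off two facts.

**(A)** If $x$ is admissible and $(e,\mathbf i)\in E\times T$, then $x\langle a,e_a,i_a\rangle\ge2$ for some $a\le k$. The corresponding cell contributes at least $c$ to $\operatorname{fac}(x)$.

**(B)** Given a cover $A$, let $x=2$ on every $\langle a,u,i\rangle$ with $u\in A$, and on the perspectives of agent $k+1$ at edge worlds if that agent exists. Let $x=1$ elsewhere. Then $x$ is admissible, and
$$\operatorname{fac}(x)=M^k(|U|+|A|)+c\,|E|\,|T|.$$

**Theorem 6.1.** *Fix $n$ and $\mathcal L$. Deciding whether a relational model has an $\mathcal L$-representation with at most a given number of facets is NP-complete if $k\ge2$. The same problem for nodes is NP-complete if $n\ge3$.*

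*Proof.* An optimal admissible function for the reduced model is a certificate of polynomial size, so both problems are in NP.

For facets, take $M=1$ and $T=[1]^k$. If $x$ is admissible, then by (A) the vertices whose worlds have $\hat x\ge2$ form a cover. Together with (B), this shows that the minimum of $\operatorname{fac}$ is $|U|+\tau+c|E|$. Deciding whether $\tau$ is at most a given number is NP-hard for each $k\ge2$, as one sees by padding each edge of a graph with $k-2$ new vertices.

For nodes, we start from a graph without isolated vertices, given with a proper coloring by $\{1,2,3\}$. Vertex cover remains NP-hard for such graphs: subdividing every edge twice provides a coloring and raises $\tau$ by exactly the original number of edges [16].

Take worlds $(e,s)$ for edges $e$ and $s\in\{0,1\}$, each with its own atom. An agent $a\le3$ observes the endpoint of $e$ with color $a$, or a blank if there is none. Any further agent observes $e$. Put $Q_a=R_a$. The cells correspond to the edges. In either language, (2) says that at least two perspectives of each cell have $x\ge2$.

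Let $\Delta$ be the minimum of $\operatorname{nod}(x)-|\Pi|$. Doubling a cover and the blank perspectives shows that $\Delta\le\tau+3$. Conversely, each cell has just one blank perspective, so an admissible $x$ is at least $2$ on a non-blank one. Replacing each such perspective by the vertex it observes, or by an endpoint of the edge it observes, gives a cover. Thus $\tau\le\Delta$. Applied to four disjoint copies of the graph, the construction gives $4\tau\le\Delta\le4\tau+3$. So $\tau\le j$ iff $\Delta\le4j+3$. ∎

For the sharp threshold we use the following result of Khot and Regev [12], in the unweighted form supplied by Bansal and Khot [1]. Assume the Unique Games Conjecture. Then for every $k\ge2$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $k$-uniform hypergraphs with $\tau\le(1/k+\varepsilon)|U|$ from those with $\tau\ge(1-\varepsilon)|U|$. A proof of the conjecture has been announced in [14]. We keep it as an explicit hypothesis, needed only for the next theorem.

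**Theorem 6.2.** *Assume the Unique Games Conjecture, and fix $n$ and $\mathcal L$ with $k\ge2$. It is NP-hard to approximate the least number of facets in an $\mathcal L$-representation within any constant factor below $2k/(k+1)$.*

*Proof.* We choose $T$ sparse enough that edge worlds cost almost nothing, but so that it still meets every large box. Let $q$ be the least prime greater than $\max\{\varepsilon^{-2},4|E|/\varepsilon\}$. Put $M=q^2$ and identify $[M]$ with $\mathbb F_q^2$. Let $T$ consist of the $\mathbf i\in[M]^k$ whose first two entries $i_1=(\alpha,\beta)$ and $i_2=(\lambda,\nu)$ satisfy $\beta=\lambda\alpha+\nu$. Then $|T|=M^k/q$, and the model has polynomial size.

We claim that $T$ meets $A_1\times\dots\times A_k$ whenever all $|A_a|\ge\varepsilon M$. Choose $(\lambda,\nu)$ uniformly, and let $Z$ count the $\alpha$ with $(\alpha,\lambda\alpha+\nu)\in A_1$. The values $\lambda\alpha+\nu$ are uniform and pairwise independent. So $\mathbb EZ=|A_1|/q\ge\varepsilon q$ and $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality,
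$$\Pr[Z=0]\le1/(\varepsilon q)<\varepsilon.$$
Hence some $(\lambda,\nu)\in A_2$ has $Z>0$. The other entries are unrestricted, which proves the claim.

If $\tau\le(1/k+\varepsilon)|U|$, then (B) gives an admissible $x$ with
$$\operatorname{fac}(x)\le(1+1/k+2\varepsilon)M^k|U|.$$

Suppose instead that $\tau\ge(1-\varepsilon)|U|$, and let $x$ be admissible. Call $u$ *heavy* if, for some $a\le k$, fewer than $\varepsilon M$ indices $i$ have $x\langle a,u,i\rangle=1$. If an edge $e$ had no heavy vertex, the claim would apply to the sets $A_a=\{i:x\langle a,e_a,i\rangle=1\}$, contradicting (A). So the heavy vertices form a cover. For heavy $u$, at least a $1-\varepsilon$ fraction of the worlds $(u,\mathbf i)$ have $\hat x\ge2$. Therefore
$$\operatorname{fac}(x)\ge2(1-\varepsilon)^2M^k|U|.$$
As $\varepsilon\to0$, the ratio of the two bounds tends to $2k/(k+1)$. ∎

Substituting $k=n-1$ and $k=n$ in Theorems 5.4 and 6.2 gives the thresholds $2-2/n$ and $2-2/(n+1)$.

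## 7 Related and Future Work

The correspondence between proper relational models and simplicial models is due to Goubault, Ledent and Rajsbaum [10], and is developed further in [7]. In [9], proper models are obtained for completeness proofs by unravelling and then identifying redundant worlds. The closest work to ours is that of Bjorndahl and Sink [3, 4], from which we take the belief subcomplexes, the running example and the idea of skewing. Their construction copies all worlds equally often. Theorem 3.2 describes every possible pattern of copies, which is what makes exact minimization possible.

Several of our tools are borrowed. Lemma 3.1 is a balanced partition statement in the tradition of Baranyai's theorem [2], and we claim no novelty for its method. The case $k=2$ of Theorem 5.4 adapts [11]. The linear program for $k\ge3$ is of the kind studied by Kumar, Manokaran, Tulsiani and Vishnoi [13], who relate integrality gaps of monotone covering problems to Unique Games hardness. That general relationship does not supply the value of the threshold, which here comes from the two roundings and the explicit reduction. The set $T$ in Theorem 6.2 uses the familiar expansion of point–line incidences.

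Our results concern valuations on facets. Other treatments of belief attach atoms to nodes, either in directed hypergraphs [6] or with belief subcomplexes [17]. If every true atom is known to some agent, then worlds in the same cell agree on all formulas. An $\mathcal L_{KB}$-reduced model of this kind is therefore already proper. For the full language, then, the cost we have measured comes from facts that the agents' perspectives jointly leave open.

Allowing several facets on the same nodes, as in semi-simplicial sets [8], removes the need to copy, and [4] proposes this route for belief. Theorem 4.1 says how much can be saved on an $m$-world model: at most a factor of $\lceil m^{1/(n-1)}\rceil$ in the number of facets, and sometimes exactly that.

Two questions remain. For nodes and $n\ge3$, we have shown NP-hardness and the ratio $2k/(k+1)$, but we do not know the optimal ratio. Also, our algorithm is polynomial only for fixed $n$. It would be useful to know whether the same ratios can be reached when the number of agents is part of the input.
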